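# The Exact Order of Gaussian Approximation for Generalized Varying-Coefficient Models

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how far, in Le Cam's sense, a varying-coefficient model with exponential-family responses is from its variance-stabilized Gaussian counterpart. The link is canonical, the linear predictor lies in a compact interval, and the design is fixed. Suppose that there are $p\le\sqrt n$ covariates and a $d$-dimensional index, that the design is regular, and that the coefficient functions range over an $L^4$ ball of smoothness $\beta$. For every non-normal family the distance is then of exact order $\min(1,N/\sqrt n)$, where $N=p^{2\beta/(2\beta+d)}n^{d/(2\beta+d)}$. The two experiments are therefore asymptotically equivalent if and only if $p=o(n^{1/2-d/(4\beta)})$. With constant coefficients and an arbitrary design, the distance is at most a constant times $\sqrt{p\ell}$, where $\ell$ is the largest leverage. It is of exact order $\min(1,p/\sqrt n)$ for non-normal models with an intercept, leverages of order $p/n$, and $p$ above a constant. The upper bounds rest on a coupling that uses neither an ordering of the observations nor repeated design points.

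**Key Words:** Asymptotic equivalence; Generalized linear models; Le Cam distance; One-step procedure; Statistical curvature; Stein's method.

## 1 Introduction

Much of the finer theory of nonparametric inference is developed for normal errors, whereas many applications involve binary responses or counts. Results are usually carried from the first setting to the second one procedure at a time. We ask when all of them can be carried over at once.

In a generalized varying-coefficient model (Hastie and Tibshirani 1993) with canonical link, the responses $Y_1,\ldots,Y_n$ are independent given the covariates. Their densities with respect to a fixed measure are

$$\exp\{\eta_i y-b(\eta_i)\},\qquad \eta_i=X_i^Ta(U_i), \tag{1.1}$$

where $U_i\in[0,1]^d$, $X_i\in\mathbb R^p$, and $a(\cdot)$ is an unknown vector of functions. The natural Gaussian counterpart is

$$Z_i=\Gamma(\eta_i)+e_i,\qquad \Gamma'=\sqrt{b''}, \tag{1.2}$$

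with independent standard normal errors $e_i$.

The motivation comes from Cai, Fan and Li (2000). For a scalar index and fixed $p$, they showed that one Newton step from a good initial value has the same pointwise limit law as the local maximum likelihood estimator. They also calibrated a likelihood ratio test by appealing to the Wilks phenomenon of Fan, Zhang and Zhang (2001). A Newton step treats the data as though they came from a weighted Gaussian linear model. Their theorem thus says that a Gaussian approximation loses nothing in one particular problem. The corresponding statement for all problems with bounded loss is asymptotic equivalence in the sense of Le Cam (1986).

The closest earlier result is due to Grama and Nussbaum (1998). They proved equivalence of (1.1) and (1.2) for one function of one variable, observed on a grid, with Hölder smoothness above $1/2$. Brown and Zhang (1998) showed that equivalences of this type can fail at $1/2$. Carter (2002) obtained the bound $O(m\log m/\sqrt n)$ for a multinomial with $m$ comparable cells. Brown, Carter, Low and Zhang (2004) treated univariate densities and Poisson intensities, and Ray and Schmidt-Hieber (2018) found rates and lower bounds in that setting. Reiß (2008) and Jirak, Meister and Rohde (2026) studied a different step, from multivariate or additive regression to white noise.

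The non-Gaussian equivalences above rely on quantile couplings of sums over nested groups of observations. A general regression design supplies no such groups. For growing $p$, the condition $p^2/n\to0$ is familiar from normal approximation of estimators (Portnoy 1988) and of posteriors (Katsevich 2023). Those results do not bound the distance between the experiments.

We find the order of this distance, with no logarithmic gap, when the predictors lie in a compact interval and the family is not normal. For regular designs, $p\le\sqrt n$ and an $L^4$ smoothness ball, it is $\min(1,N/\sqrt n)$, where

$$N=p^{2\beta/(2\beta+d)}\,n^{d/(2\beta+d)} \tag{1.3}$$

is the number of parameters that balances squared bias and variance. For an ordinary generalized linear model with an intercept, balanced leverages and $p$ above a constant, the same formula holds with $N=p$. The lower bounds concern the experiment (1.2). We make no claim about other approximating experiments.

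Several tools are borrowed. Coupling likelihood ratios, and passing from local to global approximation by sample splitting, follow Nussbaum (1996). Transport along the Ornstein–Uhlenbeck flow comes from Otto and Villani (2000). Bonis (2020) bounded the velocity of that flow by exchangeable pairs and Hermite expansions, to prove a Wasserstein central limit theorem. Here the velocity is bounded in one direction at a time, under exponential tilting, and different resolution levels move at different speeds. This turns the flow into a comparison of experiments. The lower bound exploits statistical curvature in the sense of Efron (1975). Its proof compares posteriors through a logarithmic Sobolev inequality, as in Kasprzak, Giordano and Broderick (2022).

In §2 we describe the construction and state the theorems. Consequences for logistic regression, Poisson regression and testing are given in §3. The design conditions and all proofs are in the Appendix.

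## 2 Approximation Procedures

Throughout, the exponential family is nondegenerate, and $\Theta$ is a compact interval of positive length in the interior of its natural parameter space. We write $|\cdot|$ and $|\cdot|_4$ for the Euclidean and $\ell^4$ norms. Matrix norms $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms. Products and functions of vectors are taken coordinatewise.

### 2.1 The two experiments

For $\eta\in\Theta^n$, let $\mathsf P_\eta$ and $\mathsf Q_\eta$ be the laws of $Y$ and $Z$ in (1.1) and (1.2). For a set $\mathcal F\subset\Theta^n$ of predictor vectors, the Le Cam distance is

$$\Delta(\mathcal F)=\max\Big\{\inf_{\mathsf K}\sup_{\eta\in\mathcal F}\mathrm{TV}(\mathsf K\mathsf P_\eta,\mathsf Q_\eta),\ \inf_{\mathsf K}\sup_{\eta\in\mathcal F}\mathrm{TV}(\mathsf K\mathsf Q_\eta,\mathsf P_\eta)\Big\},$$

where $\mathsf K$ ranges over Markov kernels and TV is total variation distance. For any loss with values in $[0,1]$, composing a procedure with such a kernel changes its risk by at most the total variation error.

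### 2.2 One-step linearization

Fix an initial value $f\in\Theta^n$ and put

$$v_i=b''(f_i),\qquad \varepsilon_i=\{Y_i-b'(f_i)\}/\sqrt{v_i},\qquad h_i=\sqrt{v_i}\,(\eta_i-f_i).$$

A Newton step from $f$ applies weighted least squares to $f_i+\varepsilon_i/\sqrt{v_i}$. It treats these values as observations from the *working model*

$$Z_i^*=\eta_i+e_i/\sqrt{v_i}. \tag{2.1}$$

Let $V_0\subset\cdots\subset V_J$ be subspaces of $\mathbb R^n$ with orthogonal projections $P_j$. Put $\Pi_0=P_0$ and $\Pi_j=P_j-P_{j-1}$. Choose positive numbers $\ell_j\ge\max_i(P_j)_{ii}$ with $\ell_j\ge2\ell_{j-1}$. For a fixed $\kappa\in(0,1]$, let $w_j=(\ell_j/\ell_0)^\kappa$.

**Theorem 1.** *There are Markov kernels from (1.1) to (2.1) and back, not depending on $\eta$, whose total variation errors are at most*

$$C\Big\{\sum_{j=0}^J w_j\sqrt{\ell_j}\,|\Pi_jh|+\Big(\sum_{j=0}^J|\Pi_jh|_4\Big)^2\Big\} \tag{2.2}$$

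*for every $\eta\in\Theta^n$ with $h\in V_J$. The same holds with (1.2) in place of (2.1). The constant depends only on $b$, $\Theta$ and $\kappa$.*

For a single subspace the bound is $C(\sqrt{\ell_0}\,|h|+|h|_4^2)$. It can be small when $|h|$ is large, so the theorem reaches well beyond contiguous neighborhoods. This is necessary, since an initial estimator of $N$ parameters leaves an error $|h|$ of order $\sqrt N$.

### 2.3 Construction of the kernels

Let $Y$ have law $\mathsf P_f$, and let $W$ be an independent standard normal vector in $V_J$. For $t\ge1$ define

$$\tau_j(t)=\ell_jw_j\max(t,w_j),\qquad \alpha_j(t)=\{1+\tau_j(t)\}^{-1/2},\qquad D_t=\sum_j\alpha_j(t)\Pi_j.$$

Inverses of such operators are taken on $V_J$. Let $q_t$ be the density on $V_J$ of

$$\sum_j\alpha_j(t)\,\Pi_j\{\varepsilon+\sqrt{\tau_j(t)}\,W\}. \tag{2.3}$$

Let $\zeta_1$ be the vector (2.3) at $t=1$, and solve

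$$\dot\zeta_t=\dot D_tD_t^{-1}\{\nabla\log q_t(\zeta_t)+\zeta_t\}. \tag{2.4}$$

The limit $\zeta_\infty$ is standard normal on $V_J$. Adding an independent standard normal vector in $V_J^\perp$ gives $\zeta\sim N(0,I_n)$. The kernels are the conditional laws of $f+\zeta/\sqrt v$ given $Y$, and of $Y$ given $f+\zeta/\sqrt v$. We do not study the cost of computing them.

### 2.4 Global approximation

Estimating $f$ from an independent part of the sample makes Theorem 1 global. We begin with constant coefficients.

**Theorem 2.** *Let the $n\times p$ design matrix have rank $p$, and let $\ell$ be the largest diagonal entry of its hat matrix. Let $\mathcal F$ be the intersection of its column space with $\Theta^n$. Then*

$$\Delta(\mathcal F)\le C\sqrt{p\ell},$$

*where $C$ depends only on $b$ and $\Theta$. Suppose also that the family is not normal, that the model has an intercept, and that $\ell\le\Lambda p/n$. Then, for $p\ge p_0$,*

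$$c\min(1,p/\sqrt n)\le\Delta(\mathcal F)\le C\min(1,p/\sqrt n),$$

*where the positive constants $c$, $C$ and $p_0$ depend only on $b$, $\Theta$ and $\Lambda$.*

For varying coefficients, partition $[0,1]^d$ into dyadic cubes of side $2^{-j}$, called cubes of level $j$. Fix $\beta,L>0$. Polynomials will have degree at most $\lfloor\beta\rfloor$ and values in $\mathbb R^p$. Let $\mathcal A$ consist of the continuous functions $a$ such that, for every $j\ge0$, some $a_j$ that is polynomial on each cube of level $j$ satisfies

$$\Big\{\int|a(u)-a_j(u)|^4\,du\Big\}^{1/4}\le L2^{-j\beta}. \tag{2.5}$$

This is a ball of Nikolskii type. It contains the Hölder ball of functions whose Taylor remainders of degree $\lceil\beta\rceil-1$ have norm at most $L\max_k|u_k-u_k'|^\beta$. Let $\mathcal F_n$ be the set of vectors $(X_i^Ta(U_i))_{i\le n}$, $a\in\mathcal A$, that lie in $\Theta^n$.

**Theorem 3.** *Suppose that $p\le\sqrt n$ and that the design satisfies Conditions (1)–(3) in the Appendix. Let $N$ be given by (1.3). For $n\ge n_0$,*

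$$\Delta(\mathcal F_n)\le C\min(1,N/\sqrt n). \tag{2.6}$$

*If the family is not normal, then also*

$$\Delta(\mathcal F_n)\ge c\min(1,N/\sqrt n). \tag{2.7}$$

*The positive constants depend only on $b$, $\Theta$, $\beta$, $d$, $L$ and the design constant $\Lambda$. For the Hölder ball, (2.6) remains true, and so does (2.7) when $p\ge\log n$.*

Under these assumptions, a non-normal model over $\mathcal A$ is asymptotically equivalent to (1.2) if and only if

$$p=o\big(n^{1/2-d/(4\beta)}\big). \tag{2.8}$$

For fixed $p$ this says $\beta>d/2$. When $\beta>d/2$, condition (2.8) is also necessary and sufficient for the Hölder ball, because its failure forces $p\ge\log n$ along a subsequence.

The reason for the lower bounds is as follows. Given the design, the observed information in (1.1) does not depend on the responses. In (1.2) it does. The Gaussian observer can therefore select directions in which the data happen to be unusually precise, and this gives an advantage of order $N/\sqrt n$.

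## 3 Applications

### 3.1 Logistic and Poisson regression

For Bernoulli responses, $\Gamma(\eta)=2\arcsin\{(1+e^{-\eta})^{-1/2}\}$. For Poisson responses, $\Gamma(\eta)=2e^{\eta/2}$. Local linear fitting usually assumes two derivatives. Table 1 gives the conclusion of Theorem 3 for $\beta=2$ in either model.

**Table 1.** *Gaussian approximation for $\beta=2$, under the assumptions of Theorem 3*

| $d$ | Order of $\Delta(\mathcal F_n)$ | Equivalence holds if and only if |
|---|---|---|
| 1 | $\min(1,p^{4/5}n^{-3/10})$ | $p=o(n^{3/8})$ |
| 2 | $\min(1,p^{2/3}n^{-1/6})$ | $p=o(n^{1/4})$ |
| 3 | $\min(1,p^{4/7}n^{-1/14})$ | $p=o(n^{1/8})$ |
| $\ge4$ | $1$ | never |

### 3.2 Hypothesis testing

Keep the assumptions of Theorem 3. Every test in (1.2) has a randomized counterpart in (1.1), and conversely, whose power function differs by at most $CN/\sqrt n$ throughout $\mathcal F_n$. This includes tests that some coefficients are constant or zero while the others are unknown functions. The same transfer applies to the coverage of confidence bands and to estimation risks under bounded loss. Procedures may select bandwidths or variables from the data, because the kernels do not depend on the procedure.

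There is also a direct form of the Wilks phenomenon. The proof converts one half of the sample into the working model (2.1), with $f$ computed from the other half and total variation error at most $CN/\sqrt n$. If all coefficients are constant, the weighted least squares residuals in (2.1) have a known law given $f$. Any statistic of these residuals can therefore be calibrated by normal simulation, with level exceeding the nominal one by at most $CN/\sqrt n$.

## Appendix: Proofs

For a cube $I$, write $m_I=n\,\mathrm{vol}(I)$ and $\|g\|_I=\sup_{u\in I}|g(u)|$. In Theorem 3 the observations are divided into two halves, and the following hold for a constant $\Lambda$.

**Conditions:**

(1) $X_{i1}=1$ and $|X_i|^2\le\Lambda p$ for all $i$.

(2) For every dyadic cube with $m_I\ge p\log^3n$ and every polynomial $g$,
$$\Lambda^{-1}m_I\|g\|_I^2\le\sum_{U_i\in I}\{X_i^Tg(U_i)\}^2\le\Lambda m_I\|g\|_I^2,$$
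where the sum is taken over either half.

(3) For every dyadic cube with $m_I\ge p^2\log^4n$ and every unit vector $x$, $\sum_{U_i\in I}(X_i^Tx)^4\le\Lambda m_I$.

At the end of the Appendix we verify these conditions for standard random designs.

We use the matrix Chernoff inequality (Tropp 2012). Consider a sum of independent nonnegative definite $r\times r$ matrices of norm at most $B$, whose mean has extreme eigenvalues $\mu_-$ and $\mu_+$. Its smallest eigenvalue is below $\mu_-/2$ with probability at most $re^{-\mu_-/(8B)}$. Its largest exceeds $2\mu_+$ with probability at most $re^{-\mu_+/(3B)}$.

The first lemma controls the velocity in (2.4).

**Lemma 1.** *Fix an integer $k\ge3$. Let $\varepsilon_1,\ldots,\varepsilon_n$ be independent and centered, with variances $\sigma_i^2\ge1/C_0$ and $E|\varepsilon_i|^{2k+2}\le C_0$. Let $P$ project onto a subspace $V$. Let $A$ be symmetric, positive definite on $V$ and zero on $V^\perp$, with $\max_iA_{ii}\le\delta\le C_0$. Let $\xi\sim N(0,A)$ be independent of $\varepsilon$, and put $G=P\varepsilon+A^{-1}\xi$. Then, for all $z\in\mathbb R^n$,*

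$$\Big\|E\Big\{\sum_iz_i(\varepsilon_i-\sigma_i^2\xi_i)\,\Big|\,G\Big\}\Big\|_{L^2}\le C|z|\big(\delta^{1/2}+\delta^{(k-1)/2}\|A\|^{1/2}\big),$$

*where $C$ depends only on $k$ and $C_0$.*

**Proof.** Define Hermite variables by $\exp(x\xi_i-x^2A_{ii}/2)=\sum_lx^lH_{il}/l!$. Then $H_{i1}=\xi_i$ and $EH_{il}H_{jl'}=1\{l=l'\}\,l!A_{ij}^l$. For bounded measurable $F$, put $\bar F(x)=EF(Px+A^{-1}\xi)$. Shifting the normal density gives

$$\partial_i^l\bar F(x)=E\{F(Px+A^{-1}\xi)H_{il}\},\qquad |\partial_i^l\bar F|\le\sup|F|\,(l!\delta^l)^{1/2}. \tag{A.1}$$

Fix $i$. Let $\varepsilon_i'$ be an independent copy of $\varepsilon_i$, and let $E'$ integrate over it. Put $s=\varepsilon_i'-\varepsilon_i$ and $\hat s=s1\{|s|\le M\delta^{-1/2}\}$. Then $E(s-\hat s)^2\le C\delta/M^2$, so $E\hat s^2\ge\sigma_i^2$ for a large constant $M$.

The function $\nu(x)=\frac12E\{\hat s(1+e^{sx})\}$ has $\nu(0)=0$ and $\nu'(0)=E\hat s^2/2$. Let $m(x)$ be the Taylor polynomial of degree $k-2$ of $\sigma_i^2x/\nu(x)$. Its coefficients are bounded, $m(0)=1+O(\delta)$, and $m(x)\nu(x)=\sigma_i^2x+O(x^k)$. Define functions $\psi_{il}$ of $\varepsilon_i$ by

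$$\tfrac12m(x)\,E'\{\hat s(1+e^{sx})\}=\sum_{l\ge0}\psi_{il}x^l.$$

Thus $E\psi_{i1}=\sigma_i^2$, and $E\psi_{il}=0$ for all other $l<k$. Also $\varepsilon_i+\psi_{i0}=E'\{m(0)\hat s-s\}$ has second moment at most $C\delta$. For $l\ge1$,

$$|\psi_{il}|\le \frac{Cl^k}{l!}\,E'\big[(1+|s|)^{l+1}1\{|s|\le M\delta^{-1/2}\}\big].$$

Since $\delta^{1/2}(1+|s|)$ is bounded on the truncation event,

$$\sum_{l\ge r}l!\,\delta^lE\psi_{il}^2\le C\delta^r\qquad(r=1,k). \tag{A.2}$$

By antisymmetry, $E[\hat s\{\phi(\varepsilon_i)+\phi(\varepsilon_i')\}]=0$ for bounded $\phi$. Apply this to $\phi=m(\partial_i)\bar F$, with the other coordinates fixed, and expand $\phi(\varepsilon_i+s)$ in powers of $s$. By (A.1) the series converges uniformly on the truncation event. We obtain $E\{F(G)\sum_l\psi_{il}H_{il}\}=0$. As $F$ is arbitrary, $\varepsilon_i-\sigma_i^2\xi_i$ has the same conditional mean given $G$ as $R_i+R_i'$, where

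$$R_i=\varepsilon_i+\psi_{i0}+\sum_{l\ge1}(\psi_{il}-E\psi_{il})H_{il},\qquad R_i'=\sum_{l\ge k}(E\psi_{il})H_{il}.$$

Given $\xi$, the $R_i$ are independent and centered. Hence $E(\sum_i z_iR_i)^2\le C\delta|z|^2$ by (A.2). By Schur's inequality for entrywise products of nonnegative definite matrices, the matrix $(A_{ij}^l)$ has norm at most $\delta^{l-1}\|A\|$. Therefore

$$E\Big(\sum_iz_iR_i'\Big)^2\le\|A\|\sum_iz_i^2\sum_{l\ge k}l!\,\delta^{l-1}(E\psi_{il})^2\le C\delta^{k-1}\|A\|\,|z|^2.$$

Conditional expectation is a contraction in $L^2$, and the lemma follows. □

**Proof of Theorem 1.** Put $S=\sum_j|\Pi_jh|_4$ and $h_t=D_th$, so that $|h_t|_4\le S$. We may assume that $S$ is below a small constant, since otherwise (2.2) is trivial. The coordinates of $f+h_t/\sqrt v$ then stay in a fixed compact subset of the interior of the natural parameter space.

*Step 1: the velocity under tilting.* The densities $q_t$ follow an Ornstein–Uhlenbeck evolution with rate $-\dot\alpha_j/\alpha_j$ on the range of $\Pi_j$. Hence

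$$\partial_tq_t+\mathrm{div}(q_tu_t)=0,\qquad u_t(x)=\dot D_tD_t^{-1}\{\nabla\log q_t(x)+x\}.$$

Let $q_t^h(x)=\exp(h^Tx-\Psi_t)q_t(x)$, where $\Psi_t$ is the normalizing constant. This is the density of (2.3) when $Y$ has parameter $f+h_t/\sqrt v$ and $W$ is shifted by a constant.

Let $\bar\varepsilon$ be $\varepsilon$ centered under that parameter. Its variances satisfy $\sigma_i^2=1+O(|h_{t,i}|)$. Up to translation, $q_t^h$ is the density of $D_tG$, where

$$G=P_J\bar\varepsilon+A^{-1}\xi,\qquad A=\sum_j\Pi_j/\tau_j(t),\qquad \xi\sim N(0,A).$$

The gradient of the log density of $G$ is $-E(\xi\mid G)$. Moreover, $\nabla\log q_t=\nabla\log q_t^h-h$, and $D_t^{-2}=I+A^{-1}$ on $V_J$. Under $q_t^h$ we therefore have

$$u_t=\text{constant}+\dot D_t\,E(\bar\varepsilon-\xi\mid G).$$

Let $\rho_t$ be the standard deviation of $h^Tu_t$ under $q_t^h$. Write

$$\bar\varepsilon_i-\xi_i=\sigma_i^{-2}(\bar\varepsilon_i-\sigma_i^2\xi_i)+(1-\sigma_i^{-2})\bar\varepsilon_i.$$

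We have $A_{ii}\le t^{-1}\sum_jw_j^{-1}\le C/t$ and $\|A\|\le1/(\ell_0t)$. Lemma 1 applied to the first term, and independence applied to the second, give

$$\rho_t\le C\sum_j|\dot\alpha_j(t)|\Big\{|\Pi_jh|\big(t^{-1/2}+\ell_0^{-1/2}t^{-k/2}\big)+S|\Pi_jh|_4\Big\}. \tag{A.3}$$

*Step 2: integration in time.* Take $k\ge3+1/\kappa$ and put $c_j=\ell_jw_j$. The function $|\dot\alpha_j|$ vanishes for $t<w_j$ and equals $\frac12c_j(1+c_jt)^{-3/2}$ afterwards. Consequently $\int|\dot\alpha_j|\,dt\le1$ and $\int|\dot\alpha_j|t^{-1/2}dt\le\sqrt{c_j}$. Also

$$\int|\dot\alpha_j|\,\ell_0^{-1/2}t^{-k/2}dt\le C\sqrt{c_j}\,(\ell_j/\ell_0)^{(1+\kappa)/2-\kappa(k/2-1)}\le C\sqrt{c_j}.$$

Thus $\int_1^\infty\rho_t\,dt$ is bounded by (2.2). The same calculation without tilting, applied to each coordinate of the centered vector $u_t$, shows that $\int_1^\infty\!\int|u_t|q_t\,dx\,dt<\infty$.

*Step 3: the coupling.* We use Proposition 8.1.8 of Ambrosio, Gigli and Savaré (2008). It concerns a weakly continuous family of probability laws that solves the continuity equation on a finite time interval. If the velocity is locally bounded and locally Lipschitz in space, uniformly in time, and has finite integrated mean norm, then its flow exists from almost every initial point and transports the laws.

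Here $q_t$ is a Gaussian convolution, so these conditions hold on every finite interval. Hence $\zeta_t$ has density $q_t$. Its path has finite expected length and therefore converges almost surely. The limit is standard normal on $V_J$, because every $\alpha_j(t)\to0$.

Put $\mathcal L_t=\exp(h^T\zeta_t-\Psi_t)$. Integration by parts, justified by exponential moments in a neighborhood of $h$, gives $\dot\Psi_t=\int h^Tu_t\,q_t^h\,dx$. It follows that $E|\dot{\mathcal L}_t|\le\rho_t$. Since $\Psi_t\to|h|^2/2$, Fatou's lemma yields

$$E|\mathcal L_\infty-\mathcal L_1|\le\int_1^\infty\rho_t\,dt,\qquad \mathcal L_\infty=\exp(h^T\zeta-|h|^2/2).$$

Let $\mathcal L_0=d\mathsf P_\eta/d\mathsf P_f$. The densities $\mathcal L_0$ and $\mathcal L_1$ tilt $(\varepsilon,W)$ by $(h,0)$ and $(D_1h,(I-D_1^2)^{1/2}h)$, respectively. Since $(1-\alpha_j)^2\le1-\alpha_j^2\le\tau_j$, their Kullback–Leibler divergence is at most $C\sum_j\ell_jw_j^2|\Pi_jh|^2$. Pinsker's inequality now shows that $E|\mathcal L_0-\mathcal L_\infty|$ is bounded by (2.2).

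Weighting the joint law of $(Y,\zeta)$ by $\mathcal L_0$ gives $Y$ the law $\mathsf P_\eta$ and preserves the conditional law of $\zeta$ given $Y$. Weighting it by $\mathcal L_\infty$ gives $\zeta$ the law $N(h,I_n)$ and preserves the conditional law of $Y$ given $\zeta$. This proves both directions for (2.1). The assertion for (1.2) follows from $|\Gamma(\eta)-\Gamma(f)-h|\le C|h|_4^2$. □

The next lemma supplies both lower bounds. If the family is not normal, analyticity gives an interior point $f_0$ of $\Theta$ with $b'''(f_0)\ne0$. Put $v_0=b''(f_0)$.

**Lemma 2.** *Let $V\subset\mathbb R^n$ have dimension $r\ge p_0$, and let its projection have diagonal entries at most $\Lambda r/n$. There is a subspace $V'\subset V$ such that, for $h$ standard normal on $V'$ and every Borel set $\mathcal F\subset\Theta^n$,*

$$\Delta(\mathcal F)\ge c\min(1,r/\sqrt n)-\Pr\big(f_0\mathbf 1+h/\sqrt{v_0}\in\Theta^n\setminus\mathcal F\big).$$

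*The constants $c>0$ and $p_0$ depend only on $b$, $\Theta$, $f_0$ and $\Lambda$.*

**Proof.** Let $\delta>0$ be a small constant, chosen last. Until then, $c$ and $C$ do not depend on it. Put $k=\lfloor\delta\min(r,\sqrt n)\rfloor$ and $\omega=k/\sqrt n\le\delta$. For $p_0$ large, $k\ge1/\delta$.

*Step 1: a subspace with little skewness.* Let $o_1,\ldots,o_r$ be a uniformly random orthonormal basis of $V$, and put $T_{abc}=\sum_io_{ai}o_{bi}o_{ci}$. With $P$ the projection onto $V$,

$$\sum_{a,b,c}T_{abc}^2=\sum_{i,j}P_{ij}^3\le\frac{\Lambda r^2}{n},\qquad E\sum_cT_{aac}^2\le E|o_a|_4^4\le\frac{3\Lambda}{n}.$$

Let $\Phi$ have columns $o_1,\ldots,o_k$ and rows $\phi_i^T$, and put $\lambda_i=|\phi_i|^2$. Separating distinct from repeated indices gives

$$E\sum_{a,b,c\le k}T_{abc}^2\le\Lambda\omega^2(k/r+9/k).$$

Since $Eo_{ai}^6\le15P_{ii}^3/r^3$, we also have $E\sum_i\lambda_i^3\le15\Lambda^2k^3/n^2$. By Markov's inequality we may fix $\Phi$ so that

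$$\sum_{i,j}(\phi_i^T\phi_j)^3\le C\delta\omega^2,\qquad\sum_i\lambda_i^3\le C\omega^4/k. \tag{A.4}$$

As $\sum_i\lambda_i=k$, Cauchy–Schwarz gives $\omega^2\le\sum_i\lambda_i^2\le C\omega^2$. Let $V'$ be the range of $\Phi$.

*Step 2: the two posteriors.* Take $\theta\sim N(0,I_k)$, $h=\Phi\theta$ and $\eta_i=f_0+\chi(h_i)/\sqrt{v_0}$. Here $\chi$ is smooth and compactly supported, equals the identity near zero, and keeps $\eta_i$ in $\Theta$. By sixth moments, $\Pr\{\chi(h)\ne h\}\le C\omega^4$.

Put $\gamma=b'''(f_0)/(2v_0^{3/2})$, $\varepsilon=\{Y-b'(f_0)\}/\sqrt{v_0}$ and $\zeta=Z-\Gamma(f_0)$. The conditional means of $\varepsilon_i$ and $\zeta_i$ are $B(h_i)$ and $T(h_i)$, where, uniformly in $x$,

$$B(x)=x+\gamma x^2+O(|x|^3),\qquad T(x)=x+\tfrac12\gamma x^2+O(|x|^3),\qquad T'(x)=1+\gamma x+O(x^2).$$

The gradients of the log posterior densities are

$$-\theta+\Phi^T[\{\varepsilon-B(h)\}\chi'(h)]=-2\theta+\Phi^T(\varepsilon-\gamma\lambda)+R_Y,$$

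$$-\theta+\Phi^T[\{\zeta-T(h)\}T'(h)]=-(2I-M)\theta+\Phi^T(\zeta-\tfrac32\gamma\lambda)+R_Z,$$

with $M=\gamma\sum_i\zeta_i\phi_i\phi_i^T$. Each remainder has three parts.

- A multiple of $\Phi^T(h^2-\lambda)$. This vector has mean square $2\sum_{i,j}(\phi_i^T\phi_j)^3$.
- The image under $\Phi^T$ of a vector with entries $O(|h_i|^3)$. Its mean square is at most $C\sum_i\lambda_i^3$.
- The image under $\Phi^T$ of a vector whose entries, given $\theta$, are independent and centered with variances $O(h_i^4)$. Its mean square is also at most $C\sum_i\lambda_i^3$.

By (A.4), $E|R_Y|^2+E|R_Z|^2\le C\delta\omega^2$.

For a normal law $Q$ with covariance at most $I$, the logarithmic Sobolev inequality (Gross 1975) states that $\mathrm{KL}(\pi,Q)\le\frac12\int|\nabla\log(d\pi/dQ)|^2d\pi$. Combine this with Pinsker's inequality. The posterior given $Y$ is within expected total variation $C\sqrt\delta\,\omega$ of a normal law with covariance $I/2$. On $\{\|M\|\le1\}$, the same holds for the posterior given $Z$, with covariance $(2I-M)^{-1}$.

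*Step 3: the spectrum of $M$.* Write $M=M_0+M_1$, where $M_0=\gamma\sum_ie_i\phi_i\phi_i^T$ and $M_1=\gamma\sum_iT(h_i)\phi_i\phi_i^T$. For any $x$,

$$\Big\|\sum_ix_i\phi_i\phi_i^T\Big\|_F^2=\sum_{i,j}x_ix_j(\phi_i^T\phi_j)^2\le\sum_ix_i^2\lambda_i.$$

Use the equality for $x=h$ and the inequality for $x=T(h)-h$. Then (A.4) gives $E\|M_1\|_F^2\le C\delta\omega^2$. Gaussian moments give

$$E\,\mathrm{tr}M_0^2=\gamma^2\sum_i\lambda_i^2\ge\gamma^2\omega^2,\qquad E\,\mathrm{tr}M_0^4\le3\gamma^4\sum_{i,j}\lambda_i\lambda_j(\phi_i^T\phi_j)^2\le\frac{C\omega^4}{k}.$$

Put $y=|\gamma|\omega/(4\sqrt k)$. A uniformly chosen eigenvalue of $M_0$ has a symmetric law. By the Paley–Zygmund inequality, it is at most $-2y$ with probability at least $c$.

Let $\nu$ be the number of eigenvalues of $M$ that are at most $-y$. By the Hoffman–Wielandt inequality, adding $M_1$ moves at most $\|M_1\|_F^2/y^2$ ordered eigenvalues by more than $y$. Also $\Pr(\|M\|>1)\le C\omega^2$. Hence, for small $\delta$,

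$$E[\nu\,1\{\|M\|\le1\}]\ge ck. \tag{A.5}$$

*Step 4: a decision problem.* The statistician may pass and gain $1/2$. Otherwise the statistician names a point $x\in\mathbb R^k$ and an orthogonal projection $\Pi$ of some rank $s\ge1$. The gain is one if $2|\Pi(\theta-x)|^2$ is at most the median $\mu_s$ of $\chi_s^2$, and zero otherwise.

Under a normal law with covariance $I/2$, no action has expected gain above $1/2$. The Bayes gain from $Y$ is therefore at most $1/2+C\sqrt\delta\,\omega$.

Given $Z$, pass if $\nu=0$ or $\|M\|>1$. Otherwise name the mean of the approximating normal law and the projection onto the $\nu$ eigenvectors counted above. Under that law the expected gain is at least

$$\Pr\{\chi_\nu^2\le(1+y/2)\mu_\nu\}\ge\tfrac12+cy\sqrt\nu\ge\tfrac12+cy\nu/\sqrt k.$$

Here we used $y\sqrt\nu\le1$, $c\nu\le\mu_\nu\le\nu$, and the lower bound $c/\sqrt\nu$ for the $\chi^2_\nu$ density on $[\mu_\nu,\mu_\nu+\sqrt\nu]$. By (A.5), the gain from $Z$ is at least $1/2+(c-C\sqrt\delta)\omega$.

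Any kernel from $Y$ to $Z$ transfers this rule. The loss in gain is at most the kernel's maximal error over $\mathcal F$ plus $\Pr(\eta\notin\mathcal F)$. Taking $\delta$ small, and recalling that $\Pr\{\chi(h)\ne h\}\le C\omega^4$, completes the proof. □

**Sample splitting.** Both upper bounds use the chain

$$(Y^{(1)},Y^{(2)})\longleftrightarrow(Y^{(1)},Z^{(2)})\longleftrightarrow(Z^{(1)},Z^{(2)}).$$

At each link, an initial estimator $\hat f$ is computed from the unchanged part. Theorem 1 is applied to the other part, with $f=\hat f$ and an interval slightly larger than $\Theta$. If $\hat f$ leaves that interval, the output is arbitrary. This has probability at most $CE\min(1,|\hat f-\eta|_4^2)$.

It thus suffices to bound this quantity and the expectation of (2.2) truncated at one. Rounding $\hat f$ to an arbitrarily fine lattice makes the set of initial values countable, so the kernels are measurable.

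Write the responses in the unchanged part as $\mu(\eta_i)+r_i$, where $\mu$ is $b'$ or $\Gamma$. The errors $r_i$ are independent and centered, with bounded fourth moments. Extend $\mu$ from $\Theta$ to $\mathbb R$ so that $\mu'$ lies between positive constants and $\mu''$ is bounded. Given a linear space of predictors, choose $\hat f$ in it so that the residuals $\mu(\eta)+r-\mu(\hat f)$ are orthogonal to the space on the unchanged part. These are the equations of a strongly convex minimization problem.

**Proof of Theorem 2.** For the upper bound we may assume that $p\ell$ is small. Let the columns of $\Phi$ form an orthonormal basis of the column space, and let $\phi_i^T$ be its rows. Assign the observations to two parts by fair coins. By the matrix Chernoff inequality, some assignment has $\sum\phi_i\phi_i^T\ge I/4$ on each part.

Write $\hat f-\eta=\Phi u$. With sums over the unchanged part, monotonicity of $\mu$ gives $|u|\le C|\sum\phi_ir_i|$. Hence $E|\hat f-\eta|^2\le Cp$.

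Put $u_0=\{\sum\mu'(\eta_i)\phi_i\phi_i^T\}^{-1}\sum\phi_ir_i$, $x=|\Phi u|_4$ and $x_0=|\Phi u_0|_4$. Then $Ex_0^4\le C\sum_{i\le n}|\phi_i|^4\le Cp\ell$. A Taylor expansion gives $|u-u_0|\le C_1x^2$, and so

$$x\le x_0+C_1x^2.$$

This inequality remains true, with the same $x_0$, when the errors are multiplied by $s\in[0,1]$. The solution is continuous in $s$ and vanishes at $s=0$. Therefore $x\le2x_0$ whenever $x_0<1/(4C_1)$. In all cases $\min(1,x^2)\le Cx_0^2$, whose expectation is at most $C\sqrt{p\ell}$.

Apply Theorem 1 with $J=0$ to the column space on the other part, multiplied by $\sqrt v$. Its leverages are at most $C\ell$. Both terms of (2.2) then contribute at most $C\sqrt{p\ell}$.

The lower bound is Lemma 2 with $V$ the column space. The probability in that lemma is zero because $\mathbf 1\in V$. □

**Proof of Theorem 3.** *Upper bound.* We may assume $N<\sqrt n$, which forces $\beta>d/2$. Put $m_j=n2^{-jd}$. Choose $J_0$ so that $K=2^{J_0d}\asymp N/p$, and write $m=m_{J_0}$. Then

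$$m2^{-2\beta J_0}\asymp p,\qquad m/p^2\ge cN/p\ge cn^{d/(4\beta+2d)}. \tag{A.6}$$

In particular, Condition (3) applies at level $J_0$ for large $n$. Let $J_1$ be the first level with $m_{J_1}<p\log^3n$.

On the half being transformed, let $V_j$, for $J_0\le j<J_1$, consist of the vectors $(\sqrt{v_i}X_i^Tg(U_i))$ with $g$ piecewise polynomial at level $j$. Let $V_{J_1}$ be the whole space. Take $\hat f$ from the piecewise polynomial predictors of level $J_0$.

By Conditions (1) and (2), the leverages of $V_j$ are at most $Cp/m_j$ for $j<J_1$. At $j=J_1$ this holds with an extra factor $\log^3n$. By (A.6), $J_1-J_0\ge c\log n$. So, for any fixed $\kappa>0$, we may take

$$\ell_j=C(p/m)2^{(1+\kappa)d(j-J_0)}.$$

Let $x_I$ be the restriction of $x$ to the observations in a cube $I$ of level $J_0$, and define the norm $[x]=(\sum_I|x_I|^4)^{1/4}$. Then $|x|\le K^{1/4}[x]$. The projections act cube by cube, so they contract this norm.

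Suppose that $I'\subset I$ are dyadic cubes and $g$ is a polynomial on $I'$. Expanding $g$ in monomials scaled to $I'$ shows that

$$\sum_{U_i\in I'}|X_i^Tg(U_i)|^s\le Cm_I\|g\|_{I'}^s. \tag{A.7}$$

This holds for $s=2$ if Condition (2) applies to $I$, and for $s=4$ if Condition (3) does. The case $s=4$ and the lower bound in Condition (2) give

$$|x|_4\le C(m/m_j^2)^{1/4}[x],\qquad x\in V_j. \tag{A.8}$$

For $j=J_1$, (A.8) holds because $|x|_4\le[x]$ and $m\ge m_{J_1}^2$.

By (2.5) and equivalence of norms on polynomials,

$$\sum_{I'\text{ of level }k}\|a_k-a_{k-1}\|_{I'}^4\le C2^{kd-4\beta k}.$$

Thus $a_k$ converges uniformly. The limit equals $a$ almost everywhere. It equals $a$ everywhere, since both functions are limits of their averages over the dyadic cubes containing a given point.

Let $g_k$ have entries $X_i^T(a_k-a_{k-1})(U_i)$. For $k>J_0$, (A.7) and Cauchy–Schwarz yield

$$[g_k]^2\le C\sqrt K\,m\,2^{-2\beta k}\,2^{d\max(k-J_1,0)}.$$

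Since $\beta>d/2$, it follows from (A.6) that

$$\sum_{k\ge j}[g_k]\le CK^{1/4}\sqrt p\;2^{-\beta(j-J_0)},\qquad J_0<j\le J_1. \tag{A.9}$$

For these $j$ we have $\Pi_jh=\Pi_j(\sqrt v\sum_{k\ge j}g_k)$. So (A.9) bounds $[\Pi_jh]$ up to a constant.

For the coarsest level, let $\eta^0$ be the predictor vector of $a_{J_0}$. On each cube of the unchanged half, monotonicity gives

$$|(\hat f-\eta^0)_I|\le C\{|P_Ir|+|(\eta-\eta^0)_I|\},$$

where $P_I$ is a projection of rank at most $Cp$. Condition (2) transfers the left side to the other half, up to a constant. Since $E|P_Ir|^4\le Cp^2$, (A.9) gives $E[\hat f-\eta]^4\le CKp^2$. Restricting expectations to the event on which Theorem 1 is applied, we conclude that

$$(E[\Pi_jh]^4)^{1/4}\le CK^{1/4}\sqrt p\;2^{-\beta(j-J_0)},\qquad J_0\le j\le J_1.$$

Choose $\kappa$ so small that $(1+\kappa)(1/2+\kappa)d<\beta$. The first sum in (2.2) then has expectation at most $Cp\sqrt{K/m}$. By (A.8) and Minkowski's inequality, the second term has expectation at most

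$$Cp\sqrt{K/m}\,\Big\{\sum_{j\ge J_0}2^{-(\beta-d/2)(j-J_0)}\Big\}^2\le Cp\sqrt{K/m}.$$

The same calculation with unit weights, and no restriction on $\hat f$, bounds $E|\hat f-\eta|_4^2$. Since $p\sqrt{K/m}=pK/\sqrt n\asymp N/\sqrt n$, (2.6) follows.

*Lower bound.* For a small constant $c_0$, let $j$ be the largest level with $p2^{jd}\le\min(c_0N,\sqrt n)$. It exists for large $n$. Now put $K=2^{jd}$, $m=n/K$ and $r=pK$. Then

$$r\asymp\min(N,\sqrt n),\qquad m\ge p\sqrt n,\qquad p/m\le c_0^{1+2\beta/d}2^{-2\beta j}.$$

Fix a smooth $g:[0,1]^d\to[0,1]$ that is supported in the interior and equals one on $[1/4,1/2]^d$. Let $g_I$ be its rescaling to a cube $I$ of level $j$. Let $V$ be the space of predictor vectors of the functions $\sum_Ig_I\vartheta_I$, with $\vartheta_I\in\mathbb R^p$.

Apply Condition (2) to the subcubes on which $g_I=1$. The Gram matrix of the coefficients $\vartheta$ is at least $cm$ times the identity. Thus $V$ has dimension $r$ and leverages at most $Cr/n$, and Lemma 2 applies. We use it for the closure of $\mathcal F_n$, which has the same Le Cam distance.

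The vector $f_0\mathbf 1+h/\sqrt{v_0}$ in that lemma is the predictor vector of

$$a=(f_0,0,\ldots,0)^T+\sum_Ig_I\vartheta_I,$$

where $\vartheta$ is centered normal with covariance at most $C/m$ times the identity. Put $S=(K^{-1}\sum_I|\vartheta_I|^4)^{1/4}$. Approximate $a$ by a constant at levels up to $j$, and by Taylor polynomials at finer levels. This shows that $a\in\mathcal A$ whenever $S\le cL2^{-\beta j}$.

Now $ES\le C\sqrt{p/m}$, and $S$ is a $Cm^{-1/2}K^{-1/4}$-Lipschitz function of a standard normal vector. For small $c_0$, Gaussian concentration gives

$$\Pr(a\notin\mathcal A)\le\exp(-cp\sqrt K)\le\exp(-c\sqrt r).$$

This is negligible compared with $r/\sqrt n$, because $r$ grows as a power of $n$. Hence (2.7) holds.

Finally, $a$ lies in the Hölder ball if $\max_I|\vartheta_I|\le cL2^{-\beta j}$. When $p\ge\log n$, a union bound gives $\max_I|\vartheta_I|\le C\sqrt{p/m}$ with probability at least $1-n^{-2}$. The same conclusion follows. □

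**Verification of the conditions for random designs.** Let $(U_i,X_i)$ be independent and identically distributed, with $p\le\sqrt n$. Suppose that $U$ has a density bounded above and below, and that $X$ has bounded entries, the first equal to one. Suppose also that $E(XX^T\mid U)\ge cI$ and $E[\exp\{c(x^TX)^2\}\mid U]\le2$ for all unit $x$. Then Conditions (1)–(3) hold with probability tending to one.

Condition (1) is immediate. For Condition (2), apply the matrix Chernoff inequality to the vectors $1\{U_i\in I\}\,\pi_I(U_i)\otimes X_i$, where $\pi_I$ lists the monomials scaled to $I$. Their squared norms are at most $Cp$, and the expected Gram matrix has eigenvalues of order $m_I$. Each of the at most $2n$ relevant cubes fails with probability at most $Cp\exp(-c\log^3n)$.

For Condition (3), fix $x$ and split $z_i=1\{U_i\in I\}X_i^Tx$ according to whether $|z_i|\le C\sqrt{\log n}$. By the scalar Chernoff bound, the fourth powers of the small terms sum to at most $Cm_I$, except with probability $\exp(-m_I/\log^2n)$. The sum $Q$ of the squares of the large terms satisfies $Ee^{cQ}\le(1+1/n)^n$. Their fourth powers therefore sum to at most $Q^2\le m_I$, except with probability $3\exp(-c\sqrt{m_I})$. Both exponents are at least $cp\log^2n$. A union bound over the cubes and a $1/2$-net of the unit sphere, of size at most $5^p$, completes the verification. □
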